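# Sleeping Experts Learn DNF: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanade and Steinke proved that an efficient no-regret algorithm for the adversarial sleeping experts problem, with regret measured against the best ranking of the actions, would yield a PAC learning algorithm for DNF. Their proof passes through online and batch agnostic learning, and then invokes an earlier reduction from DNF learning to agnostic learning.

We give a short, self-contained proof. The learner runs several copies of the sleeping experts algorithm and predicts the OR of their answers. On a positive example, only the first copy to accept is paid. The analysis is one inequality about a single round, followed by linearity of expectation and Markov's inequality.

## 1 Introduction

In the *sleeping experts* problem, a decision-maker repeatedly picks an action from a set that changes from round to round. She is compared with the best *ranking* of the actions, where a ranking always plays its highest available action. Kleinberg et al. [KNMS08] asked whether low regret can be achieved efficiently when an adversary controls both the available sets and the payoffs. The main theorem of Kanade and Steinke [KS11] is evidence that it cannot.

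**Theorem 1** ([KS11]). *Suppose that the sleeping experts problem has a computationally efficient algorithm with no regret against rankings. Then polynomial-size DNF formulas can be PAC learned in polynomial time under every distribution.*

The original proof has three parts. The first encodes online agnostic learning of disjunctions as a sleeping experts problem. The second converts the online learner into a batch agnostic learner, using Azuma's inequality, a validation sample and a Chernoff bound. The third, which is cited from earlier work, turns the agnostic learner into a DNF learner. This can be done by extracting a weak learner and boosting it [KSS94, Sch90], or by way of reliable learning [KKM09].

**Our contributions:** We keep the encoding and replace the rest with a counting argument. For a target with $s$ terms, we line up $sk$ copies of the algorithm and predict 1 if any of them accepts. Accepting a negative example costs a copy one unit. The *first* copy to accept a positive example wins a prize of $1/k$.

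A false positive then adds at least one unit to the total regret of the copies, measured against a random term of the target. So does a false negative, because all $sk$ copies pass up a prize that a random term wins with probability at least $1/s$. A correct prediction lowers the total by at most $1/k$, because the prize is paid at most once. Low regret therefore forces few mistakes.

The proof uses no concentration inequality, hypothesis selection, reweighted distribution or boosting theorem. As in [KS11], the algorithm may be randomized and need only succeed against an oblivious adversary.

**Related Work:** The later hardness results that we know of build on the original chain of reductions. Kale et al. [KLP16] treat combinatorial action sets, and Emamjomeh-Zadeh et al. [EWLK21] treat instances with one zero-loss action per round. That chain has two by-products that are not part of Theorem 1 and that we do not reprove: an agnostic learner for disjunctions, and hardness for i.i.d. inputs.

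Several of our ingredients are borrowed. The encoding is that of [KS11], dualized from disjunctions to conjunctions. The observation that some term covers a $1/s$ fraction of the positive examples underlies the reduction of Kearns et al. [KSS94]. Making false positives expensive, and covering the positive examples by a union of hypotheses, are ideas from the reliable learning approach of Kalai et al. [KKM09], which is the closest antecedent of our argument.

A line of learners, each receiving feedback that depends on its predecessors, is the usual architecture of online boosting [CLL12, BKL15, BCHM20]. Those algorithms weight examples using a potential function or a second regret minimizer; the first-to-accept rule needs neither. Finally, stopping an online learner at a random time is a standard device (cf. [HW95]). What we add is the payoff rule and its analysis in Lemma 4.

**Organization.** Section 2 describes the sleeping experts problem and Section 3 recalls PAC learning. Section 4 contains the whole proof.

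## 2 Setting and Notation

Let $A$ be a set of $N$ actions. In round $t = 1, \ldots, T$, the algorithm is shown a nonempty set $S^t \subseteq A$, picks $a^t \in S^t$, and is then shown a payoff function $p^t : S^t \to [0,1]$. For a ranking $\sigma$ of $A$, we write $\sigma(S)$ for the highest-ranked member of $S$. We write $\mathbb{I}$ for the indicator function.

A randomized algorithm has *regret at most $R$* if, for every sequence $\langle (S^t, p^t) \rangle_{t=1}^T$ fixed in advance and every ranking $\sigma$,

$$\mathbb{E}\left[\sum_{t=1}^{T} \Big( p^t(\sigma(S^t)) - p^t(a^t) \Big)\right] \le R. \tag{1}$$

It is a *no-regret* algorithm if we can take $R = q(N)\,T^{1-\delta}$ for a polynomial $q$ and a constant $\delta > 0$.¹ We may assume that $q$ takes positive integer values. The algorithm is *efficient* if each round takes time polynomial in $N$. Our proof also allows it to know $T$ and to take time polynomial in $N$ and $T$.

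> ¹ A high-probability regret guarantee implies one in expectation. Regret never exceeds $T$, so a bound $R$ that fails with probability $1/T$ gives (1) with $R+1$. Even failure probability $1/2$ suffices. Run $K = \lceil \log_2 T\rceil + 1$ independent copies, which all fail with probability at most $1/T$. Combine them with Hedge, whose expected regret against the best of $K$ experts is $O(\sqrt{T \log K})$ [FS95]. This gives (1) with $R + 1 + O(\sqrt{T\log K})$. The same device is used in the opposite direction in [EWLK21].

## 3 PAC Learning

A *literal* is a variable $x_i$ or its negation $\bar{x}_i$, and a *term* is a conjunction of literals. An *$s$-term DNF* is a function $f = c_1 \vee \cdots \vee c_s$ on $\{0,1\}^n$, where each $c_i$ is a term. Formulas with fewer terms can be padded with $x_1 \wedge \bar{x}_1$.

**Definition 2** (PAC Learning [Val84]). *DNF is PAC learnable if there is an algorithm with the following property, for every $s$-term DNF $f$, every distribution $D$ on $\{0,1\}^n$ and all $\epsilon, \eta \in (0,1)$. Given $n, s, \epsilon, \eta$ and independent examples $(\mathbf{x}, f(\mathbf{x}))$ with $\mathbf{x} \sim D$, it outputs a hypothesis $h$ that, with probability at least $1-\eta$, satisfies*

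$$\mathrm{err}_D(h) := \Pr_{\mathbf{x} \sim D}[h(\mathbf{x}) \ne f(\mathbf{x})] \le \epsilon .$$

*Both the algorithm and $h$ must run in time polynomial in $n$, $s$, $1/\epsilon$ and $1/\eta$.*

## 4 Sleeping Experts Problem

We use $N = 2n+1$ actions, namely the $2n$ literals and a special action $\top$. Let $\mathsf{Alg}$ be a sleeping experts algorithm with regret at most $R$ over $T$ rounds on these actions. We say that $\mathsf{Alg}$ *accepts* when it plays $\top$. Figure 1 defines an online learner $\mathcal{L}$ with an integer parameter $k \ge 1$.

> **Algorithm $\mathcal{L}$. Online Learning of $s$-term DNF**
>
> Start $sk$ copies of $\mathsf{Alg}$, numbered $1, \ldots, sk$, with independent random tapes. For $t = 1, \ldots, T$:
>
> 1. Receive $\mathbf{x}^t$. Show every copy the set $S^t = \{\top\} \cup \{\text{literals that are false on } \mathbf{x}^t\}$. Let $a_j^t$ be the action played by copy $j$.
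> 2. Predict $\hat{y}^t = 1$ if some copy accepts, and $\hat{y}^t = 0$ otherwise.
> 3. Receive the label $y^t$. Give copy $j$ the payoff function
>
> $$p_j^t(a) = \begin{cases} \mathbb{I}(a \ne \top) & \text{if } y^t = 0, \\ \mathbb{I}(a = \top)/k & \text{if } y^t = 1 \text{ and none of copies } 1, \ldots, j-1 \text{ accepted in round } t, \\ 0 & \text{otherwise.} \end{cases}$$

Figure 1: Learning DNF with a sleeping experts algorithm.

**Proposition 3.** *On any fixed sequence of $T$ examples labelled by an $s$-term DNF, the expected number of mistakes made by $\mathcal{L}$ is at most $T/k + skR$.*

Let $f = c_1 \vee \cdots \vee c_s$ be the target. Let $\sigma_i$ be a ranking that lists the literals of $c_i$, then $\top$, then the remaining literals. It plays $\top$ exactly when no literal of $c_i$ is available, so

$$\sigma_i(S^t) = \top \iff c_i(\mathbf{x}^t) = 1 .$$

The regret of copy $j$ in round $t$, averaged over these $s$ rankings, is

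$$r_j^t = \frac{1}{s} \sum_{i=1}^{s} p_j^t(\sigma_i(S^t)) \;-\; p_j^t(a_j^t).$$

The proposition rests on the following inequality.

**Lemma 4.** *In every round $t$, whatever actions the copies play,*

$$\mathbb{I}(\hat{y}^t \ne y^t) \;\le\; \frac{1}{k} + \sum_{j=1}^{sk} r_j^t .$$

*Proof.* There are three cases.

- *$y^t = 0$.* No term is satisfied, so every $\sigma_i$ earns 1. Hence $r_j^t$ is 1 if copy $j$ accepts and 0 otherwise. The sum counts the accepting copies, so it is at least $\hat{y}^t = \mathbb{I}(\hat{y}^t \ne y^t)$.
- *$y^t = 1$ and $\hat{y}^t = 0$.* No copy accepts, so every copy $j$ earns 0 and has $p_j^t(\top) = 1/k$. Some term is satisfied, and its ranking plays $\top$. Hence $r_j^t \ge 1/(sk)$ for every $j$, and the sum is at least 1.
- *$y^t = 1$ and $\hat{y}^t = 1$.* The first accepting copy earns $1/k$, and all other copies earn 0. The rankings earn at least 0, so the sum is at least $-1/k$. □

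*Proof of Proposition 3.* Fix $j$, and condition on the random tapes of copies $1, \ldots, j-1$. The input to a copy depends only on the examples and on the actions of lower-numbered copies. By induction on the copy number, the conditioning therefore determines the actions of copies $1, \ldots, j-1$ in all $T$ rounds, and with them the whole sequence $\langle (S^t, p_j^t) \rangle_{t=1}^T$. The tape of copy $j$ is independent of the conditioning, so copy $j$ faces a sequence fixed in advance and (1) applies.

Averaging (1) over $\sigma_1, \ldots, \sigma_s$ and removing the conditioning gives $\mathbb{E}[\sum_t r_j^t] \le R$. Now sum Lemma 4 over $t$ and take expectations. □

*Proof of Theorem 1.* Let $\mathsf{Alg}$ be efficient, with $R = q(2n+1)\,T^{1-\delta}$. Set

$$k = \left\lceil \frac{2}{\epsilon\eta} \right\rceil, \qquad T = \big(sk^2\, q(2n+1)\big)^{\lceil 1/\delta \rceil}.$$

Then $skR \le T/k$. By Proposition 3, $\mathcal{L}$ makes at most $2T/k$ mistakes in expectation on every fixed sequence labelled by $f$, and hence also on $T$ independent examples from $D$.

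The PAC learner draws $T$ such examples, the random tapes, and a uniform $\tau \in \{1, \ldots, T\}$. It runs $\mathcal{L}$ for $\tau - 1$ rounds and saves its state, including the tapes. It outputs the hypothesis $h$ that maps $\mathbf{x}$ to the prediction $\mathcal{L}$ would make on $\mathbf{x}$ from this state. Since $k$ and $T$ are polynomial in $n, s, 1/\epsilon, 1/\eta$, both the learner and $h$ run in polynomial time.

Given $\tau$, the example $\mathbf{x}^\tau$ has distribution $D$ and is independent of the saved state. Therefore

$$\mathbb{E}[\mathrm{err}_D(h)] = \frac{1}{T}\sum_{t=1}^{T} \Pr[\hat{y}^t \ne y^t] \le \frac{2}{k} \le \epsilon\eta .$$

By Markov's inequality, $\Pr[\mathrm{err}_D(h) > \epsilon] \le \eta$. □

**Remark.** The reduction in [KS11] uses only payoffs in $\{0,1\}$, and ours can do the same. In step 3, replace the prize $1/k$ by an independent random bit $\xi^t$ with mean $1/k$. The actions in round $t$ do not depend on $\xi^t$, so Lemma 4 holds in expectation over $\xi^t$. In the proof of Proposition 3, condition on $\xi^1, \ldots, \xi^T$ as well when applying (1).
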